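# Fundamental Limits of Local Semidefinite Relaxations for Gaussian Phase Retrieval: The Price of Beating PhaseMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseMax recovers a real $n$-dimensional signal from $m=\alpha n$ Gaussian magnitudes by linear programming, provided that its initial guess is good enough. PhaseLift needs no guess, but uses a semidefinite constraint of order $n$. We study the relaxations in between. A relaxation has *budget* $k$ if it places at most $e^k$ additional convex constraints on the signal and its lifted matrix. Each constraint must follow from at most $k$ measurements, and may use its own auxiliary variables and $e^k$ matrix inequalities of order at most $k$. The signal is drawn from an arbitrary density.

For fixed $\alpha>2$, we prove that every relaxation with budget $o(n)$ has precisely the exact-recovery threshold of PhaseMax. For $k\le n^{1/25}$ it also has the same asymptotic mean squared error. We then locate the budget at which lifting starts to help, for $3\log n\le k\le n$ and any $\alpha$ above an absolute constant. Below $cn/\alpha^5$, exact recovery still needs a guess with cosine similarity of order $1/\alpha$. Above $Cn/\alpha^5$, an explicit program needs no guess at all.

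## I. Introduction

Consider the recovery of $\xi\in\mathbb R^n$, up to sign, from
$$y_i=|a_i^T\xi|,\qquad 1\le i\le m,$$
where the sensing vectors $a_i$ are standard Gaussian. Given an initial guess $x_{\rm init}$, the PhaseMax method [2], [3] computes
$$\hat x=\arg\max_{x\in P}\ x_{\rm init}^Tx,\qquad P=\{x:\ |a_i^Tx|\le y_i \text{ for all } i\}.\tag{1}$$
Its performance is governed by the oversampling ratio $\alpha=m/n$ and by the cosine $\rho_{\rm init}$ between $x_{\rm init}$ and $\xi$. Using the replica method, Dhifallah and Lu [1] predicted its normalized mean squared error (NMSE), and found that for $\alpha>2$ the error vanishes when $\rho_{\rm init}$ exceeds
$$\rho_c(\alpha)=\Big(1-\frac{\pi/\alpha}{\tan(\pi/\alpha)}\Big)^{1/2}.\tag{2}$$
The prediction was proved in [4]. The complex case was analyzed in [5].

Formula (2) is a limit for one program, and that program keeps only half of each equation. PhaseLift [6] keeps the equations. It introduces a matrix $X$ in place of $xx^T$ and imposes $X\succeq0$. It succeeds without a guess once $\alpha$ is a large constant [7], [8], but its constraint of order $n$ is the very cost that PhaseMax was designed to avoid. One may hope to pass (2) more cheaply, with cutting planes, second-order cones, small semidefinite blocks [9], or well-chosen auxiliary variables.

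We determine what it costs to pass (2) within a large class of such relaxations, defined in Section II-B. A single parameter $k$ bounds the order of the semidefinite blocks, the logarithm of their number, and the number of measurements behind any one constraint. For signals drawn from a density, the main findings are as follows.

1. For fixed $\alpha>2$, the curve (2) is the exact-recovery threshold of **every** relaxation with $k=o(n)$.
2. For large $\alpha$ and $3\log n\le k\le n$, the need for an initial guess disappears at
$$k\asymp \frac{n}{\alpha^5},\qquad\text{equivalently}\qquad m\asymp n\,(n/k)^{1/5}.\tag{3}$$
The upper and lower bounds match up to absolute constants.

The closest earlier lower bounds concern approximations of the semidefinite cone that are fixed before any data are seen. Fawzi [10] proved that polyhedral approximations need size $\exp(cn^{1/2})$ or $\exp(cn^{1/3})$, depending on the notion of approximation. Song and Parrilo [11] extended these bounds to semidefinite blocks. They also obtained exponential bounds for blocks that are restrictions of $X$ to subspaces. Related bounds are known for random constraint satisfaction [12] and for polynomial optimization on the sphere [13]. These works do not give recovery thresholds for phase retrieval. Our constraints may depend on the data, and our bound for exact recovery reaches $e^{cn}$ blocks of order $cn$ with arbitrary auxiliary variables.

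The proof builds a false covariance matrix that fits all the measurements and looks genuine to each individual constraint. It uses the perturbation of the identity known from ellipsoid fitting [14], corrected by the golfing scheme of Gross [15]. We handle auxiliary variables by differentiating the lift at the signal. Local arguments at generic points were used to study exact semidefinite representability by Scheiderer [16]. For the NMSE statement we adapt the hypercontractive method of [10], [11], [17].

Section II states the model and the results. Section III gives the program that attains (3), and Section IV concludes. The lower bounds are proved in the appendix.

## II. Main Results

### A. Technical Assumptions

- **(A.1)** The vectors $a_i$ are independent with law $N(0,I_n)$.
- **(A.2)** The pair $(\xi,x_{\rm init})$ is independent of the sensing vectors.
- **(A.3)** Given $x_{\rm init}$, the signal $\xi$ has a density on $\mathbb R^n$.
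- **(A.4)** $x_{\rm init}^T\xi>0$ and $\|x_{\rm init}\|=1$.

The density in (A.3) is arbitrary and may be very concentrated. Assumption (A.4) fixes a sign and a scale. Both $\alpha$ and $k$ may depend on $n$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $A$ for the matrix with rows $a_i^T$, and $A_S$ for its rows in a set $S$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Finally, $\Phi(x)=(x,xx^T)$.

### B. Relaxations with a Budget

A *relaxation with budget $k$* is a program in a vector $x$ and a symmetric matrix $X$ of the form
$$\begin{aligned}\max\ \ &x_{\rm init}^Tx\\ \text{s.t.}\ \ &|a_i^Tx|\le y_i,\quad a_i^TXa_i=y_i^2&&(1\le i\le m),\\ &(x,X)\in K_j&&(1\le j\le N),\end{aligned}\tag{4}$$
where $N\le e^k$ and each $K_j$ has three properties.

- **(R.1) Locality.** An index set $S_j$ with $|S_j|\le k$ is chosen as a function of $(y,x_{\rm init})$. The description of $K_j$ is a measurable function of $(y,x_{\rm init},A_{S_j})$.
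- **(R.2) Validity.** $K_j$ contains $\Phi(x)$ for every $x$ in $Z_j=\{x:|a_i^Tx|=y_i\text{ for } i\in S_j\}$.
- **(R.3) Size.** $K_j$ is the projection of a set defined by linear equations and at most $e^k$ linear matrix inequalities of order at most $k$. The number of auxiliary variables is unrestricted.

The class contains PhaseMax and all lifted products of pairs of its inequalities. It contains the exact convex hull of the possible values of $\Phi(A_Sx)$ when $|S|\le k$. It also contains every outer approximation of the semidefinite cone that satisfies (R.3). PhaseLift has budget $n$.

Some form of locality is unavoidable, since a constraint computed freely from all the data could simply encode the answer. Note also that different sets $K_j$ share only the variables $(x,X)$.

We call $x$ *feasible* if $(x,X)$ is feasible for some $X$. The signal is always feasible, and every feasible $x$ lies in $P$.

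### C. Limits of Lifting

Our main theorem says that, below the budget (3), the added constraints cannot block a direction that is almost optimal for PhaseMax.

**Theorem 1.** *Assume (A.1)–(A.4). For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $\alpha\ge2$ and $3\log n\le k\le c_\epsilon n/\alpha^5$, and fix a relaxation with budget $k$. Then w.h.p. there are $\bar x\in P$ and $t\in(0,1]$ such that*
$$x_{\rm init}^T\bar x\ge(1-\epsilon)\,x_{\rm init}^T\hat x\qquad\text{and}\qquad \xi+t(\bar x-\xi)\ \text{ is feasible}.$$
*If also $k\le n^{1/25}$, one can take $t=1$.*

**Corollary 1.** *Assume (A.1)–(A.4). Let $m/n\to\alpha>2$, and let $\rho_{\rm init}\to\rho\in(0,1)$ in probability. Fix a relaxation with budget $k$.*

*(a) If $\rho>\rho_c(\alpha)$, then w.h.p. $\xi$ is the only optimal $x$.*

*(b) If $\rho<\rho_c(\alpha)$, there is $c=c(\alpha,\rho)>0$ such that, for $k\le cn$, w.h.p. $\xi$ is not optimal.*

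*(c) If $k\le n^{1/25}$, the NMSE of any optimal $x$ converges in probability to the limiting NMSE of PhaseMax.*

For large $\alpha$, the threshold (2) behaves like $\pi/(\sqrt3\,\alpha)$. The next two results show that a guess of this order of quality remains necessary up to the budget (3), and becomes unnecessary beyond it.

**Corollary 2.** *Assume (A.1)–(A.4). There is an absolute constant $c>0$ such that, if $\alpha\ge2$, $3\log n\le k\le cn/\alpha^5$ and $\rho_{\rm init}\le c/\alpha$, then for each relaxation with budget $k$, w.h.p. $\xi$ is not optimal.*

**Theorem 2.** *Assume (A.1), (A.2) and $\xi\neq0$. There is an absolute constant $C$ with the following property. Let $\alpha\ge C$ and $\max\{3\log n,\,Cn/\alpha^5\}\le k\le n$. The relaxation (5) below has budget $k$ and $O(n^2/k^2)$ semidefinite blocks, and w.h.p. its feasible set is*
$$\{(s\xi,\xi\xi^T):\ |s|\le1\}.$$

The exponent five has a simple explanation. A false covariance that fits $m$ equations creates covariances of size $\sqrt m/n$ between the variables $a_i^Tx$. The $n$ smallest measurements allow variances of only $\alpha^{-2}$. On $k$ of these variables, the correlation matrix thus differs from the identity by about $\alpha^2\sqrt{km}/n=(k\alpha^5/n)^{1/2}$ in operator norm. A block detects the false covariance when this quantity reaches one.

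### D. Standard Tools

In the proofs we condition on $(\xi,x_{\rm init})$ and rescale so that $\|\xi\|=1$. The components of the $a_i$ in $\xi^\perp$ are then standard Gaussian and independent of $y$. We use the usual bounds on extreme singular values of Gaussian matrices, and three further facts (see [18] for these methods).

- **(F.1)** For fixed $\lambda>0$ with $\lambda\le3\alpha/4$, the $\lceil\lambda n\rceil$-th smallest $y_i$ lies w.h.p. between $c\lambda/\alpha$ and $C\lambda/\alpha$. This is a binomial tail bound.
- **(F.2)** Let $\gamma_l$ be independent $N(0,G)$ vectors in dimension at most $r$, and let $Y$ be a fixed real vector. With probability at least $1-2e^{-3r}$,
$$\Big\|\sum_lY_l(\gamma_l\gamma_l^T-G)\Big\|\le C\|G\|\big(\sqrt r\,\|Y\|_2+r\|Y\|_\infty\big).$$
This is Bernstein's inequality on a net.
- **(F.3)** Fix a seminorm on a space of dimension at most $k$. There are at most $17^k$ unit vectors with the following property. If a quadratic form is bounded by a multiple of the squared seminorm, then its largest absolute value on the unit ball is at most twice its largest absolute value on these vectors. To see this, take a $1/8$-net and polarize.

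## III. A Matching Relaxation

Let $k_0=\lfloor(k-1)/2\rfloor$ and $J=\lceil C_0n/k_0\rceil$, where $C_0$ is a large absolute constant. Let $T$ index the $Jk_0$ smallest measurements, and split it into $J$ groups of size $k_0$. For each union $S$ of two groups, add to (4) the constraint
$$\begin{pmatrix}1&(A_Sx)^T\\ A_Sx&A_SXA_S^T\end{pmatrix}\succeq0.\tag{5}$$
This relaxation has budget $k$, and its constraints do not involve $x_{\rm init}$.

*Proof of Theorem 2.* The listed points are clearly feasible. Changing signs, write $a_i=y_i\xi+g_i$ with $g_i\perp\xi$. By (F.1), $\eta:=\max_{i\in T}y_i\le C/\alpha$.

For large $C_0$, concentration on a net gives w.h.p.
$$\frac1{|T|}\sum_{i\in T}(g_i^Tu)_+\ge\frac{\|u\|}4\quad\text{for all }u\perp\xi,\qquad \Big\|\frac1{|T|}\sum_{i\in T}g_i\Big\|\le\frac14.\tag{6}$$
The first bound says that the set $|T|^{-1}\sum_{i\in T}[0,1]g_i$ contains the ball of radius $1/4$ in $\xi^\perp$. Hence there are weights $\omega_i\in[1,2]$ with $\sum_T\omega_ig_i=0$. It follows that $\sum_T\omega_ia_i=\Omega\xi$, where $\Omega=\sum_T\omega_iy_i\le2|T|\eta$.

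Let $(x,X)$ be feasible. Put $\beta=1-\xi^TX\xi$, and let $h$ be the component of $X\xi$ in $\xi^\perp$. We bound the other parts of $X$ in terms of $\beta$, and then show that $\beta=0$.

*Step 1: the vector $h$.* The $2\times2$ minors of (5) give $D_{ij}:=y_iy_j-a_i^TXa_j\ge0$ for $i,j\in T$. Moreover,
$$\sum_j\omega_jD_{ij}=\Omega(\beta y_i-g_i^Th),\qquad\sum_{i,j}\omega_i\omega_jD_{ij}=\Omega^2\beta.$$
Thus $\beta\ge0$ and $g_i^Th\le\beta\eta$ for $i\in T$. By (6), $\|h\|\le4\beta\eta$.

*Step 2: the part of $X$ on $\xi^\perp$.* For a group $I$, let $U_I$ have $k_0-1$ orthonormal rows orthogonal to $y_I$. Given $y$, the rows of $L_I=U_IA_I$ are independent standard Gaussian vectors in $\xi^\perp$. Stack the $L_I$ into a matrix $L$, and put $M=LXL^T$.

For each $j\in T$ we have $L_I=U_IA'$, where $A'=A_I-y_Ia_j^T/y_j$. The matrix $A'XA'^T$ is positive semidefinite by (5), and its diagonal entries are $2y_iD_{ij}/y_j$. Therefore
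$$y_j\operatorname{tr}M_{II}\le2\eta\sum_{i\in I}D_{ij}.$$
Multiplying by $\omega_j$ and summing over $j$ and $I$ gives
$$\operatorname{tr}M\le2\eta\Omega\beta\le Cn\beta/\alpha^2.$$
Constraint (5) also gives $\|M_{II'}\|_*\le\frac12(\operatorname{tr}M_{II}+\operatorname{tr}M_{I'I'})$. Hence $\sum_{I,I'}\|M_{II'}\|_*\le J\operatorname{tr}M$.

*Step 3: the large measurements.* Set $w_i=1$ on the $\lfloor m/4\rfloor$ largest measurements, $w_i=-1$ on the next $\lfloor m/4\rfloor$, and $w_i=0$ elsewhere. For large $\alpha$, the support of $w$ avoids $T$. Let $W=\sum_iw_ig_ig_i^T$.

The equations in (4) read $\beta y_i^2=2y_ig_i^Th+g_i^TXg_i$. W.h.p. we have $\sum_iw_iy_i^2\ge cm$ and $\|\sum_iw_iy_ig_i\|\le C\sqrt{mn}$, so
$$cm\beta\le C\sqrt{mn}\,\|h\|+|\langle W,X\rangle|.$$

The matrix $L$ has at least $2n$ rows. Its pseudoinverse has column blocks $R_I$ of norm at most $C/\sqrt n$. Given $y$, these blocks are independent of $W$. Since $\sum_iw_i=0$, (F.2) gives $\|R_I^TWR_{I'}\|\le C\sqrt{mk}/n$ for all pairs of groups, w.h.p. Consequently
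$$|\langle W,X\rangle|=\Big|\sum_{I,I'}\langle R_I^TWR_{I'},M_{II'}\rangle\Big|\le C\,\frac{\sqrt{mk}}n\cdot\frac nk\cdot\frac{n\beta}{\alpha^2}.$$
Combining the estimates,
$$c\beta\le C\beta\Big(\alpha^{-3/2}+\sqrt{n/(k\alpha^5)}\Big).$$
The hypotheses force $\beta=0$. Then $h=0$ and $M=0$, so $X=\xi\xi^T$. Finally, (5) gives $Lx=0$. Thus $x=s\xi$, and $|s|\le1$ because $x\in P$. ∎

## IV. Conclusion

The phase transition found in [1] for one linear program is shared by all local relaxations of sublinear budget. For large $\alpha$, the initial guess becomes unnecessary when the budget reaches order $n/\alpha^5$, and semidefinite blocks on the smallest measurements attain this order.

The results concern real, noiseless Gaussian measurements. For budgets above $n^{1/25}$ we prove that exact recovery fails, but give no lower bound on the size of the error. We also do not treat hierarchies in which constraints built from different measurements share moments of degree three or more.

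## Appendix: Technical Details

Parts A–E prove Theorem 1, and Part F proves the corollaries. Put
$$\kappa=\sqrt{\alpha/n},\qquad\theta=\alpha^2\sqrt k\,\kappa=(k\alpha^5/n)^{1/2}\le\sqrt{c_\epsilon}.$$
The hypotheses give $m\le n^{6/5}$ and $\kappa\le n^{-2/5}$. Constants are absolute in Part A. In Parts B–E they may depend on $\epsilon$, and $c_\epsilon$ is chosen last.

### A. The Center

**Lemma 1.** *(i) W.h.p. every $x\in P$ has norm at most $C$, and its component in $\xi^\perp$ has norm at most $C/\alpha$.*

*(ii) Let $E\subset\xi^\perp$ be a fixed subspace of dimension at least $n-2$. Let $T$ be an index set determined by $y$, and put*
$$P_0=\{w\in E:\ \|w\|\le1/\alpha,\ |a_i^Tw|\le y_i\text{ for }i\notin T\}.$$
*Given $y$, let $\Gamma$ be a standard Gaussian matrix on $E$ that is independent of $P_0$ and has at most $c_0n$ rows, where $c_0$ is a small absolute constant. Then w.h.p. $\Gamma P_0$ contains the centered ball of radius $c_0\sqrt n/\alpha$.*

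*Proof.* (i) We have $\|x\|\le\|y\|/\sigma_{\min}(A)\le C$. Let $x_\perp$ be the component of $x$ in $\xi^\perp$. On the $\lceil3n/2\rceil$ smallest measurements, (F.1) gives $|a_i^Tx_\perp|\le Cy_i\le C/\alpha$. On $\xi^\perp$, these rows have least singular value at least $c\sqrt n$. The claim follows.

(ii) W.h.p. all $\|a_i\|\le2\sqrt n$. Draw $w\sim N(0,I_E/(4\alpha^2n))$, and let $\phi(s)=-\log\mathbb P(|N(0,1)|\le s)$. The Gaussian correlation inequality for slabs [19] gives
$$\mathbb P_w(w\in P_0)\ge\tfrac34\exp\Big(-\sum_i\phi(\alpha y_i)\Big).$$
Both $\phi$ and $\phi^2$ are integrable on $(0,\infty)$. The sum therefore has mean and variance at most $Cm/\alpha=Cn$, and it is at most $Cn$ w.h.p.

Bounding the Gaussian density by its maximum shows that $P_0$ has volume radius at least $c/\alpha$. By Urysohn's inequality, its Gaussian width is at least $c\sqrt n/\alpha$. Gordon's min–max inequality [20] now gives, w.h.p.,
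$$\min_{\|u\|=1}\max_{w\in P_0}u^T\Gamma w\ge\big(c\sqrt n-2\sqrt{c_0n}\big)/\alpha.$$
For small $c_0$ this proves the claim. ∎

We now reserve a subspace whose randomness the center will not use. Fix a small $\delta=\delta(\epsilon)>0$ and let $p=\lceil\delta n\rceil$. Let $T$ index the $p$ smallest measurements together with those for which $y_i^2>\sqrt\alpha/\delta$.

The sum of $y_i^2$ over the second group has mean at most $m\delta^6\alpha^{-3}\,\mathbb Ey_1^{14}=C\delta^6n/\alpha^2$. Its variance is at most $Cn/\alpha^2$. Chebyshev's inequality and (F.1) give w.h.p.
$$|T|\le2p,\qquad\|y_T\|^2\le2\delta n/\alpha^2,\qquad c\delta^2/\alpha^2\le y_i^2\le\sqrt\alpha/\delta\quad(i\notin T).\tag{7}$$

Let $E=\{\xi,x_{\rm init}\}^\perp$. Let $\Gamma_0$ have $3p$ independent standard Gaussian rows in $E$, independent of $A$, and let $H$ be their span.

**Lemma 2.** *W.h.p. the polytope*
$$P'=\{x\perp H:\ A_Tx=A_T\xi,\ \ |a_i^Tx|\le(1-\epsilon/2)y_i\text{ for }i\notin T\}$$
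*contains a point with objective value $(1-\epsilon)x_{\rm init}^T\hat x$.*

*Proof.* We look for $x=(1-\epsilon)\hat x+w$ with $w\in E$. The conditions $\Gamma_0x=0$ and $A_Tx=A_T\xi$ prescribe $\Gamma w$, where $\Gamma$ stacks $\Gamma_0$ and the restriction of $A_T$ to $E$.

The matrix $\Gamma_0$ is independent of $\hat x$. By Lemma 1(i) and (7), the prescribed vector has norm at most
$$\|\Gamma_0\hat x\|+2\|y_T\|\le C\sqrt{\delta n}/\alpha.$$
Lemma 1(ii) provides a solution $w\in C\sqrt\delta\,P_0$. It suffices to choose $\delta$ with $C\sqrt\delta\le\epsilon/2$. ∎

Let $\bar x$ be the maximizer of $x_{\rm init}^Tx$ on $P'$ with least norm. It has the objective value required in Theorem 1.

Let $q=\lfloor p/32\rfloor$. Using only $H$ and $A_T$, choose a subspace $H_1\subset H\cap\ker A_T$ of dimension $32q$. For $i\notin T$, let $b_i$ be the component of $a_i$ in $H_1$.

Let $\mathcal F$ record $\xi$, $x_{\rm init}$, $\Gamma_0$ and all of $A$ except the $b_i$. Then $y$, $\bar x$ and the sets $S_j$ are $\mathcal F$-measurable. Given $\mathcal F$, the $b_i$ are independent standard Gaussian vectors in $H_1$.

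### B. A False Covariance

For $i\notin T$, put $v_i=y_i^2-(a_i^T\bar x)^2$. Then $\epsilon y_i^2/2\le v_i\le y_i^2$, and w.h.p.
$$v_i\ge c/\alpha^2,\qquad\|v\|_\infty\le C\sqrt\alpha,\qquad\|v\|_2\le C\sqrt m.\tag{8}$$
Write $B_S$ for the matrix with rows $b_i^T$, $i\in S$.

**Lemma 3.** *There is a random symmetric matrix $\Theta$ on $H_1$ such that w.h.p.*
$$b_i^T\Theta b_i=v_i\quad(i\notin T),\qquad\|\Theta\|\le C\kappa/\sqrt n,\qquad\operatorname{tr}\Theta=1+o(1),$$
*and, for every $S=S_j\setminus T$,*
$$\|B_S\Theta B_S^T-\operatorname{diag}(v_S)\|\le C\sqrt k\,\kappa,\qquad\|B_S\|\le C\sqrt n.\tag{9}$$
*Given $\mathcal F$, the joint law of $\Theta$ and the $b_i$ is invariant under rotations of $H_1$.*

*Proof.* We first analyze one correction. Let $\gamma_l$, $l\notin T$, be independent standard Gaussian vectors in $\mathbb R^q$. For a fixed vector $Y$, define
$$\Psi(Y)=\frac1{q^2}\sum_lY_l(\gamma_l\gamma_l^T-I),\qquad\nu(Y)=\frac{\|Y\|_2}q+\frac{\|Y\|_\infty}{\sqrt q}.$$
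By (F.2), $\|\Psi(Y)\|\le C\nu(Y)/\sqrt q$ w.h.p. By Chebyshev's inequality, $|\operatorname{tr}\Psi(Y)|\le\nu(Y)$ w.h.p.

We claim that, for $|S|\le r\le q$, with probability at least $1-Ce^{-3r}$,
$$\big\|(\gamma_i^T\Psi(Y)\gamma_{i'})_{i,i'\in S}-\operatorname{diag}(Y_S)\big\|\le C\sqrt r\,\nu(Y).\tag{10}$$
Indeed, the Gram matrix $G=(\gamma_i^T\gamma_{i'}/q)_{i,i'\in S}$ satisfies $\|G-I\|\le C\sqrt{r/q}$. The terms with $l\in S$ contribute
$$G\operatorname{diag}(Y_S)\,G-\frac1q\Big(\sum_{l\in S}Y_l\Big)G,$$
which is within $C\|Y\|_\infty\sqrt{r/q}$ of $\operatorname{diag}(Y_S)$. The other terms contribute $q^{-1}\sum_{l\notin S}Y_l(z_lz_l^T-G)$, where the vectors $z_l=(\gamma_i^T\gamma_l/\sqrt q)_{i\in S}$ are conditionally independent with law $N(0,G)$. So (F.2) proves (10).

Now choose a uniformly random orthonormal basis of $H_1$. Working in this basis ensures the stated invariance. Split the basis into blocks of size $q$, numbered $0,\dots,31$, and let $b_i^s$ be the part of $b_i$ in block $s$. The matrix $\Theta$ will be block diagonal.

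Start with $\Theta_0=I/q$ and $Y_i^1=v_i-\|b_i^0\|^2/q$. By (8), $\nu(Y^1)\le C\kappa$. For $s=1,\dots,30$, use the fresh vectors $b_l^s$ to define
$$\Theta_s=\Psi(Y^s),\qquad Y_i^{s+1}=Y_i^s-(b_i^s)^T\Theta_sb_i^s.$$
Apply (10) to all singletons, with $r=\lceil\log n\rceil$. W.h.p.,
$$\nu(Y^{s+1})\le C\kappa\sqrt{\log n}\,\nu(Y^s)\le n^{-1/3}\nu(Y^s).$$
Hence $\|Y^{31}\|_\infty\le n^{-9}$.

The last block removes this residual exactly. Since $m<q(q+1)/2$, for each $i$ there is a symmetric matrix $N_i$ with $\|N_i\|_F=1$ and $(b_l^{31})^TN_ib_l^{31}=0$ for all $l\ne i$. Choose it independently of $b_i^{31}$, and put $\lambda_i=(b_i^{31})^TN_ib_i^{31}$. The Carbery–Wright inequality [21] gives $\mathbb P(|\lambda_i|\le m^{-4})\le Cm^{-2}$. Set
$$\Theta_{31}=\sum_iY_i^{31}N_i/\lambda_i.$$
All the equations $b_i^T\Theta b_i=v_i$ now hold, and w.h.p. $\|\Theta_{31}\|_F\le m^5n^{-9}\le n^{-3}$.

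The norm and trace bounds follow by summing over the blocks. For (9), apply (10) and the Gram matrix bound with $r=k$, and take a union bound over the at most $e^k$ sets. Each block contributes a matrix within $C\sqrt k\,\kappa$ of a diagonal matrix. The diagonal of the sum is exactly $v_S$, so (9) follows. ∎

Extend $\Theta$ by zero to $\mathbb R^n$, and put
$$\bar u=(\bar x,\ \bar x\bar x^T+\Theta).$$
This point satisfies the $m$ inequalities and $m$ equations in (4). It remains to show that each $K_j$ contains an initial piece of the segment from $\Phi(\xi)$ to $\bar u$, and contains all of it when $k\le n^{1/25}$.

### C. What One Constraint Sees

Fix $j$. Write $S=S_j\setminus T$, $B=B_S$ and $\Sigma=B\Theta B^T$. Let $V=H_1\cap\ker B$. Its dimension $d$ is of order $n$, and $V\subset\ker A_{S_j}$.

By (8) and (9), $\Sigma\succeq\frac12\operatorname{diag}(v_S)$ when $\theta$ is small. Define
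$$\Xi=\Theta B^T\Sigma^{-1}B\Theta,\qquad\Theta'=\Theta-\Xi.$$
Since $B\Theta'=0$, the matrix $\Theta'$ is supported on $V$. The matrix $\Xi$ has rank at most $k$, and
$$\|\Xi\|\le C\kappa^2\alpha^2=C\theta\kappa/\sqrt k.\tag{11}$$
Together with Lemma 3, this gives
$$\operatorname{tr}\Theta'\ge\tfrac12,\qquad\|\Theta'\|_F\le C\kappa,\qquad\|\Theta'\|\le C\kappa/\sqrt k.\tag{12}$$

**Lemma 4.** *There is a random point $x'\in Z_j$, taking at most $2^k$ values, such that*
$$\bar u=\mathbb E\,\Phi(x')+(0,\Theta').\tag{13}$$
*The expectation is over $x'$ only.*

*Proof.* For $i\in S$, let $\mu_i=a_i^T\bar x/y_i$, so that $|\mu_i|\le1-\epsilon/2$. Let $D$ have zero diagonal and off-diagonal entries
$$D_{il}=\frac{\Sigma_{il}}{y_iy_l(1-|\mu_i|)(1-|\mu_l|)}.$$
By (7) and (9), $\|D\|\le C\theta\le1/2$.

Let $R=I+\sin(\pi D/2)$, with the sine taken entrywise. The operator norm is submultiplicative under entrywise products, so $\|R-I\|\le\sinh(\pi/4)<1$. Thus $R$ is a correlation matrix.

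Draw $\gamma\sim N(0,R)$. Independently for each $i$, set $\sigma_i=\operatorname{sign}\mu_i$ with probability $|\mu_i|$, and $\sigma_i=\operatorname{sign}\gamma_i$ otherwise. Put $\zeta_i=y_i(\sigma_i-\mu_i)$. The identity
$$\mathbb E[\operatorname{sign}\gamma_i\operatorname{sign}\gamma_l]=\tfrac2\pi\arcsin R_{il}$$
shows that $\zeta$ has mean zero and covariance $\Sigma$.

The point $x'=\bar x+\Theta B^T\Sigma^{-1}\zeta$ therefore has mean $\bar x$ and covariance $\Xi$. It satisfies $a_i^Tx'=\sigma_iy_i$ for $i\in S$, and $A_Tx'=A_T\xi$. Hence $x'\in Z_j$, and (13) holds. ∎

In Parts D and E we condition on $\mathcal F$ and $B$. This fixes $K_j$, by (R.1). By Lemma 3, the conditional law of $\Theta$ is invariant under rotations of $V$. These rotations preserve $\Sigma$ and the bounds (11) and (12). We may therefore treat $\Theta$ as a fixed matrix satisfying those bounds, conjugated by a uniform rotation $O\in SO(V)$.

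### D. A Short Step Is Feasible

Write $K_j$ as the projection of
$$\{F\in\mathcal A:\ M_\ell(F)\succeq0\text{ for all }\ell\},$$
where $\mathcal A$ is an affine space and the maps $M_\ell$ are affine.

By (R.2) and semialgebraic choice [22], each $x\in Z_j$ has a feasible lift $F(x)$ above $\Phi(x)$, with $F$ semialgebraic. The choice can be made jointly semialgebraic in $x$ and the coefficients of the description, so it is measurable in the data. A semialgebraic map is $C^2$ outside a closed set of lower dimension.

We use (A.3) only here, before conditioning on $\xi$. For a fixed index set $I$, the triple $(\xi,A_I,y_{I^c})$ has a density given $x_{\rm init}$. Hence, given $(x_{\rm init},y,A_{S_j})$, the law of $\xi$ is absolutely continuous on the affine pieces of $Z_j$. It follows that $F$ is almost surely $C^2$ near $\xi$ in $Z_j$.

For $z\in\ker M_\ell(F(\xi))$, the function $x\mapsto z^TM_\ell(F(x))z$ is nonnegative on $\xi+V$ and vanishes at $\xi$. Let $Q_{\ell,z}\succeq0$ be half its Hessian along $V$ at $\xi$. These matrices do not depend on $O$.

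**Lemma 5.** *With conditional probability at least $1-e^{-2k}$,*
$$\langle\Theta',Q_{\ell,z}\rangle\ge\frac{\operatorname{tr}Q_{\ell,z}}{4d}\qquad\text{for all }\ell\text{ and all }z\in\ker M_\ell(F(\xi)).$$

*Proof.* Let $\Theta'_0$ be the traceless part of $\Theta'$ on $V$. Let $\gamma$ be standard Gaussian in $V$ and $u=\gamma/\|\gamma\|$. Then $d\,u^T\Theta_0'u=\mathbb E[\gamma^T\Theta'_0\gamma\mid u]$. Jensen's inequality, the moment bound for Gaussian quadratic forms, and (12) give
$$\|d\,u^T\Theta_0'u\|_{L^k}\le C\big(\sqrt k\,\|\Theta'\|_F+k\|\Theta'\|\big)\le C\theta.$$
Decomposing a fixed $Q\succeq0$ into rank-one terms, we obtain
$$\big\|d\langle\Theta',Q\rangle-\operatorname{tr}\Theta'\operatorname{tr}Q\big\|_{L^k(O)}\le C\theta\operatorname{tr}Q.$$
This deviation therefore exceeds $\frac18\operatorname{tr}Q$ with probability at most $(C\theta)^k$.

For $Q=Q_{\ell,z}$, the deviation is a quadratic form in $z$. Apply (F.3) with the seminorm $(\operatorname{tr}Q_{\ell,z})^{1/2}$. Outside an event of probability $e^k17^k(C\theta)^k\le e^{-2k}$, every deviation is at most $\frac14\operatorname{tr}Q_{\ell,z}$. Since $\operatorname{tr}\Theta'\ge1/2$, the lemma follows. ∎

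Let $\Pi_V$ be the orthogonal projection onto $V$. In orthonormal coordinates on $V$, define
$$\Theta''=\frac{\Theta'}2-\frac{\Pi_V}{8d},\qquad\dot F=\frac12\sum_{a,b}\Theta''_{ab}\,\partial_a\partial_bF(\xi).$$
The vector $\dot F$ is parallel to $\mathcal A$ and projects to $(0,\Theta'')$. Let $\dot M_\ell$ be its image under the linear part of $M_\ell$. Lemma 5 says that
$$z^T\dot M_\ell z=\langle\Theta'',Q_{\ell,z}\rangle\ge0\qquad\text{for }z\in\ker M_\ell(F(\xi)).\tag{14}$$

To make (14) strict, we add an interior direction. Consider the random point that equals $\xi$ or $x'$ with probability $1/2$ each, plus independent noise $N(0,\Pi_V/(8d))$. Its support $Z'$ lies in $Z_j$ and contains $\xi+V$. Let $u_0$ be the mean of $\Phi$ at this point. By (13),
$$u_0+(0,\Theta'')=\tfrac12\Phi(\xi)+\tfrac12\bar u.\tag{15}$$

The point $u_0$ lies in the relative interior of $\operatorname{conv}\Phi(Z')$. Projections map relative interiors onto relative interiors, so $u_0$ has a lift $F_0$ in the relative interior of $\operatorname{conv}F(Z')$.

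Suppose that $M_\ell(F_0)z=0$. Then $M_\ell(F(x))z=0$ for all $x\in Z'$, so both $M_\ell(F(\xi))$ and $\dot M_\ell$ annihilate $z$. We may thus restrict to the orthogonal complement of $\ker M_\ell(F_0)$. There, by (14), the form $\dot M_\ell+M_\ell(F_0)$ is positive definite on $\ker M_\ell(F(\xi))$. A Schur complement gives
$$M_\ell(F(\xi))+s\big(\dot M_\ell+M_\ell(F_0)\big)\succeq0$$
for all sufficiently small $s>0$.

Hence $(F(\xi)+sF_0+s\dot F)/(1+s)$ is a feasible lift for small $s$. By (15), its projection is $\Phi(\xi)+t(\bar u-\Phi(\xi))$ with $t=s/(2+2s)$.

A union bound shows that w.h.p. this holds for all $j$. Taking the smallest of the finitely many values of $t$ proves the first assertion of Theorem 1.

### E. The Full Step Is Feasible for $k\le n^{1/25}$

By (13) and convexity, it suffices to show that
$$u_\sigma:=\Phi(x'_\sigma)+(0,\Theta')\in K_j$$
for every sign pattern $\sigma$ in the proof of Lemma 4.

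Write $x'_\sigma=x^0+h$, where $x^0=\bar x+B^+\zeta$ does not depend on $O$, and $h\in V$. Here $B^+$ is the pseudoinverse. Since $\zeta_i^2\le Cv_i$, (11) gives
$$\|h\|^2\le\|\Xi\|\,\zeta^T\Sigma^{-1}\zeta\le Ck\alpha^3/n\le C(k/n)^{2/5}.$$
Put $\Delta=hh^T+\Theta'$, let $r^2=\operatorname{tr}\Delta\ge1/2$, and let $\Delta_0$ be the traceless part of $\Delta$. Both $\|h\|$ and $\|\Delta\|_F$ are at most $\beta:=C(k/n)^{1/5}$. Note that $k^4\beta\to0$.

For $u$ uniform on the unit sphere of $V$, define
$$W=1+W_1+W_2,\qquad W_1(u)=\frac dr\,h^Tu,\qquad W_2(u)=\frac{d(d+2)}{2r^2}\,u^T\Delta_0u.$$
The second and fourth moments of $u$ show that
$$u_\sigma=\mathbb E_u\big[\Phi(x^0+ru)\,W(u)\big].$$
Let $\mathcal H_a$ be the space of spherical harmonics of degree $a$. For $a=1,2$ we have $W_a\in\mathcal H_a$ and $\|W_a\|_2\le C\beta\sqrt{\dim\mathcal H_a}$. The rotation $O$ acts on $W$ by rotating its argument.

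*One test function.* Fix a bounded function $\varphi\ge0$ on the sphere, and put
$$\mathcal N(\varphi)=\mathbb E\varphi+e^{-4k}\sup\varphi.$$
Interpolation gives $\|\varphi\|_{k/(k-1)}\le e^4\mathcal N(\varphi)$. Harmonics of degree at most two satisfy $\|\cdot\|_k\le Ck\|\cdot\|_2$. By duality, the projection of $\varphi$ onto $\mathcal H_a$ has norm at most $Ck\mathcal N(\varphi)$.

By Schur orthogonality, the function $O\mapsto\mathbb E_u[\varphi W_a]$ then has $L^2$ norm at most $Ck\beta\mathcal N(\varphi)$. It is an eigenfunction of the Laplacian on $SO(V)$ with eigenvalue $a(a+d-2)$, in the metric with Ricci curvature $(d-2)/2$. Bakry–Émery hypercontractivity [23] bounds its $L^k$ norm by $k^3$ times its $L^2$ norm. Therefore
$$\mathbb P_O\Big(\big|\mathbb E_u[\varphi(W-1)]\big|>\tfrac14\mathcal N(\varphi)\Big)\le(Ck^4\beta)^k.$$

*All slack functions.* Let $\varphi_{\ell,z}(u)=z^TM_\ell(F(x^0+ru))z$. The vectors $z$ for which this function is bounded form a subspace, on which $\mathcal N(\varphi_{\ell,z})^{1/2}$ is a seminorm. By (F.3), every bounded $\varphi_{\ell,z}$ satisfies
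$$\mathbb E_u[\varphi_{\ell,z}W]\ge\tfrac12\mathbb E\varphi_{\ell,z}-\tfrac12e^{-4k}\sup\varphi_{\ell,z},\tag{16}$$
outside an event of probability $e^k17^k(Ck^4\beta)^k$. This bound still tends to zero after a union over $j$ and $\sigma$.

*Duality.* Let $K'$ be the intersection of $K_j$ with the affine hull of the points $\Phi(x^0+ru)$. The point $u_\sigma$ lies in this hull. Suppose that $u_\sigma\notin K'$. Then there is an affine function $f$, nonconstant on the hull, with $f\ge0$ on $K'$ and $f(u_\sigma)\le0$.

The function $\tilde f(u)=f(\Phi(x^0+ru))$ is a nonzero, nonnegative polynomial of degree at most two on the sphere. Such polynomials lie in a rotation-invariant space of dimension at most $n^2$. Its reproducing kernel gives $\sup\tilde f\le n^2\,\mathbb E\tilde f$.

Restrict the matrix inequalities to the smallest face of the product of semidefinite cones that contains the lift of $K'$. The lift is strictly feasible on that face. Conic duality, as in the factorization theorem of [24], gives
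$$\tilde f(u)=\lambda_0+\sum_\ell\big\langle\Lambda_\ell,M_\ell(F(x^0+ru))\big\rangle,\qquad\lambda_0\ge0,\quad\Lambda_\ell\succeq0.$$
Thus $\tilde f-\lambda_0$ is a sum of at most $ke^k$ functions $\varphi_{\ell,z}$, each bounded by $\sup\tilde f$. By (16) and $k\ge3\log n$,
$$f(u_\sigma)=\mathbb E_u[\tilde fW]\ge\tfrac12\big(1-ke^{-3k}n^2\big)\mathbb E\tilde f>0.$$
This is a contradiction. Hence $\bar u\in K_j$ for every $j$, which completes the proof of Theorem 1. ∎

### F. Proofs of the Corollaries

We use Theorems 2 and 3 of [4]. For $\alpha>2$, let $c_\alpha=\cot(\pi/\alpha)$ and define
$$r_\alpha(s)=\sqrt{c_\alpha^2+1-s^2}-c_\alpha,$$
$$g_\alpha(s)=-1-s^2+\frac{2\alpha}\pi\Big(r_\alpha(s)+s\arctan\frac s{r_\alpha(s)+c_\alpha}\Big).$$
The function $\rho s+\sqrt{(1-\rho^2)g_\alpha(s)}$ has a unique maximizer $s^*$ on $[0,1]$. Call its maximum $v^*$. The optimal value of PhaseMax converges in probability to $v^*$. Its NMSE converges to $(1-s^*)^2+r_\alpha(s^*)^2$, which is positive exactly when $\rho<\rho_c(\alpha)$. Since $P$ is bounded, the limit of the value is unchanged when $\rho_{\rm init}$ only converges to $\rho$.

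We also need the following consequence of Gordon's inequality, which follows the analysis in [4]. Choose coordinates with $\xi=e_1$ and $x_{\rm init}=\rho_{\rm init}e_1+(1-\rho_{\rm init}^2)^{1/2}e_2$. Write $x=(s,\tau,w)$ and $r^2=\tau^2+\|w\|^2$.

Let $\mathcal B\subset\mathbb R^m$ be a closed convex set determined by $A\xi$, with support function $h_{\mathcal B}$. Then $\operatorname{dist}(z,\mathcal B)=\max_{\|u\|\le1}\{u^Tz-h_{\mathcal B}(u)\}$. For fixed $s,\tau,R$, Gordon's inequality and Gaussian concentration give, w.h.p.,
$$\min_{\|w\|=R}\operatorname{dist}(Ax,\mathcal B)\ge\operatorname{dist}(sAe_1+\tau Ae_2+R\gamma,\mathcal B)-R\sqrt n-o(\sqrt n),\tag{17}$$
where $\gamma$ is an independent standard Gaussian vector. Both sides are $O(\sqrt n)$-Lipschitz in $(s,\tau,R)$, so (17) holds uniformly on bounded sets.

For independent standard normal variables $\gamma_1,\gamma_2$, let $\psi(s,r)=\mathbb E(r\gamma_1-s|\gamma_2|)_+^2$. For $s\le0$ we have $\psi(s,r)\ge(r^2+s^2)/2$. For $s>0$, polar coordinates give
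$$\psi(s,r)=\frac1\pi\Big((r^2+s^2)\arctan\frac rs-rs\Big),\qquad\partial_r\psi(s,r)=\frac{2r}\pi\arctan\frac rs.$$

*Proof of Corollary 1(a).* If $\xi$ is not the unique solution of (1), there is a unit vector $(-s,\tau,w)$ with nonnegative objective whose image under $A$ lies in
$$\mathcal B=\{z:\ z_i\operatorname{sign}(a_i^T\xi)\le0\text{ for all }i\}.$$
By (17) and the law of large numbers, any limit of such parameters satisfies
$$\tau^2\le r^2-\alpha\psi(s,r).$$
This is impossible for $s\le0$, because $\alpha>2$. For $s>0$, the right side is largest at $r=s\tan(\pi/\alpha)$, where it equals $s^2\rho_c^2/(1-\rho_c^2)$. A nonnegative objective requires $\tau\ge s\rho/\sqrt{1-\rho^2}$, which contradicts $\rho>\rho_c$.

Thus $\xi$ is w.h.p. the unique solution of (1). It is then also the only optimal $x$ in (4).

*Proof of Corollary 1(b).* Here $s^*\ne1$. Since $g_\alpha(1)=0$, uniqueness of the maximizer gives $v^*>\rho$. Apply Theorem 1 with $\epsilon$ such that $(1-\epsilon)v^*>\rho$, increasing $k$ to $\lceil3\log n\rceil$ if necessary. The feasible point $\xi+t(\bar x-\xi)$ has a larger objective value than $\xi$.

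*Proof of Corollary 1(c).* Theorem 1 with $t=1$ and arbitrary $\epsilon$ shows that the optimal value of (4) tends to $v^*$. Every feasible $x$ lies in $P$. Apply (17) with $\mathcal B=\prod_i[-y_i,y_i]$. Any limit $(s,\tau,r)$ of the parameters of optimal points satisfies
$$\tau^2\le r^2-\alpha\psi(1-s,r)-\alpha\psi(1+s,r),\qquad\rho s+\sqrt{1-\rho^2}\,\tau=v^*.$$
The inequality forces $|s|\le1$, and it forces $r=0$ when $|s|=1$. For $|s|<1$, its right side has a unique maximizer in $r\ge0$, determined by
$$\arctan\frac r{1-s}+\arctan\frac r{1+s}=\frac\pi\alpha.$$
The solution is $r=r_\alpha(s)$, and the maximum is $g_\alpha(s)$. Since $g_\alpha$ is even and $\rho>0$, we must have $s=s^*$ and $r=r_\alpha(s^*)$. The NMSE therefore tends to $(1-s^*)^2+r_\alpha(s^*)^2$. ∎

*Proof of Corollary 2.* Apply Lemma 1(ii) with $E=\xi^\perp$, $T=\emptyset$ and a single Gaussian row. By rotation invariance, for any fixed unit vector $e\perp\xi$, we have $\max_{x\in P\cap\xi^\perp}e^Tx\ge c_0/(2\alpha)$ w.h.p. For $\rho_{\rm init}\le1/2$, this gives $x_{\rm init}^T\hat x\ge c_0/(4\alpha)$.

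Theorem 1 with $\epsilon=1/2$ now yields $x_{\rm init}^T\bar x\ge c_0/(8\alpha)$. This exceeds $\rho_{\rm init}$ when $c<c_0/8$, so $\xi$ is not optimal. ∎
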